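# Direction dependence of the eigenvector empirical spectral distribution of heavy-tailed sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For light-tailed i.i.d. data, the eigenvector empirical spectral distribution (VESD) of a large sample covariance matrix has the same limit as the eigenvalue distribution, whichever unit vector defines it. We show that this fails, even in expectation, for data attracted to an asymmetric strictly stable law, and we determine what replaces it. In the direction $(1,\dots,1)$, the VESD converges in Kolmogorov distance to a new explicit law. This law depends on the skewness of the entries, although the eigenvalue law does not. In any direction, the expected VESD is asymptotically a mixture of the two laws, and the VESD concentrates exactly when the largest coordinate of the unit vector tends to zero. All stable indices in $(0,2)$ and all aspect ratios in $(0,\infty)$ are covered. The mass of the new law at zero gives the limit of Hotelling's $T^2$ for such data in proportional dimension.

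## 1. Introduction and main results

Let $\mathbf X=(X_{ij})$ be an $n\times N$ matrix of i.i.d. real random variables, with $n/N\to y\in(0,\infty)$. For normalizing constants $a_N>0$, put
$$\mathbf S_n=a_N^{-2}\mathbf X\mathbf X^T .$$
Denote its eigenvalues by $\lambda_i$ and its orthonormal eigenvectors by $\mathbf u_i$. The empirical spectral distribution (ESD), and the VESD in the direction of a nonrandom unit vector $\mathbf x\in\mathbb C^n$, are
$$F^{\mathbf S_n}(t)=\frac1n\sum_{i=1}^n\mathrm I(\lambda_i\le t),\qquad H_{\mathbf x}^{\mathbf S_n}(t)=\sum_{i=1}^n|\mathbf u_i^*\mathbf x|^2\,\mathrm I(\lambda_i\le t).$$

Silverstein in [17] compared these functions to measure how close the eigenmatrix is to Haar distributed. For standardized entries with a finite fourth moment and $a_N=\sqrt N$, Bai, Miao and Pan in [2] proved that both tend to the Marčenko–Pastur law, for any sequence of directions. Xia, Qin and Bai in [19] obtained the rate $O(N^{-1/2})$ for the expected VESD, assuming ten moments and $y<1$. Xi, Yang and Yin in [18] improved this to $O(N^{-1+\epsilon})$, assuming six moments and $y\ne1$. Local versions are given in [7, 15]. In all these results the limit is the same in every direction when the population covariance is the identity.

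For entries with infinite variance, the limiting ESD was predicted for symmetric matrices by Cizeau and Bouchaud in [10] and established by Ben Arous and Guionnet in [4]. Belinschi, Dembo and Guionnet in [3] treated $\mathbf S_n$. These limits depend only on the tail of $|X_{11}|$. For symmetric matrices, the spectral measure at a coordinate vector has a random limit [8], and further results on eigenvectors appear in [1, 5, 9]. These works concern moduli of eigenvector coordinates, or assume symmetrically distributed entries.

We ask whether the VESD can converge to a nonrandom law other than the limiting ESD and, if so, how this law depends on the direction. To our knowledge, the question has not been considered before.

We assume that $\mathrm P(|X_{11}|>t)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$, and that the following limits exist and are finite:
$$\beta=\lim_{t\to\infty}\frac{\mathrm P(X_{11}>t)-\mathrm P(X_{11}<-t)}{\mathrm P(|X_{11}|>t)},\qquad \theta=\lim_{t\to\infty}\frac{\mathrm EX_{11}\mathrm I(|X_{11}|\le t)}{t\,\mathrm P(|X_{11}|>t)}.\tag{1.1}$$
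We choose $a_N$ so that $N\,\mathrm P(|X_{11}|>a_N)\to1$. Then $a_N^{-1}\sum_jX_{1j}$ converges, without centering, to a stable law.

For $\alpha<1$, the second condition in (1.1) follows from the first. For $\alpha>1$, it amounts to $\mathrm EX_{11}=0$. In both cases $\theta=\alpha\beta/(1-\alpha)$. For $\alpha=1$, it forces $\beta=0$, and $\theta$ can be any real number.

Define
$$I_r(\ell,w)=\int_0^\infty t^{r-1}e^{-\ell t-wt^{\alpha/2}}dt,\qquad J_r(w)=I_r(1,w),$$
$$C_\alpha=\frac{\Gamma(1-\alpha/2)}{\Gamma(\alpha/2)},\qquad \omega=\theta\,\frac{\Gamma((3-\alpha)/2)}{\Gamma((1+\alpha)/2)}.$$
For $\lambda>0$, let $(u,v)$ be the unique positive solution of
$$u=C_\alpha I_{\alpha/2}(\lambda,v),\qquad v=yC_\alpha J_{\alpha/2}(u).\tag{1.2}$$
In our normalization, the limiting ESD $F$ of [3] is determined by $\int\frac{\lambda}{\lambda+t}\,dF(t)=J_1(u)$. We write $\|G\|=\sup_t|G(t)|$ for a function $G$, and set
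$$\mathbf 1=(1,\dots,1)^T,\qquad \mathbf e=n^{-1/2}\mathbf 1,\qquad \rho(\mathbf x)=|\mathbf e^T\mathbf x|^2 .$$

**Theorem 1.1.** *Under the assumptions above, there is a distribution function $H=H_{\alpha,y,\theta}$ on $[0,\infty)$ such that, for all $\lambda>0$,*
$$\int\frac{\lambda}{\lambda+t}\,dH(t)=J_1(u)-\frac{\Lambda\,J_{(1+\alpha)/2}(u)^2}{1+\Lambda J_\alpha(u)},\qquad \Lambda=y\omega^2I_\alpha(\lambda,v).\tag{1.3}$$
*It is continuous on $(0,\infty)$, and*
$$\|H_{\mathbf e}^{\mathbf S_n}-H\|\to0\quad\text{in probability}.$$
*In particular, $H=F$ if and only if $\theta=0$.*

**Remark 1.2.** Take centered Pareto entries with $1<\alpha<2$. Multiplying them by independent fair signs leaves the limiting ESD unchanged, but changes the limit of $H_{\mathbf e}^{\mathbf S_n}$ from $H$ to $F$. Thus the eigenvectors retain information about the entries that the limiting ESD loses.

The next theorem treats all other directions.

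**Theorem 1.3.** *Under the assumptions of Theorem 1.1:*

(a) *Uniformly over unit vectors $\mathbf x$,*
$$\big\|\mathrm EH_{\mathbf x}^{\mathbf S_n}-(1-\rho(\mathbf x))F-\rho(\mathbf x)H\big\|\to0 .$$

(b) *If $\|\mathbf x_n\|_\infty\to0$, then*
$$\big\|H_{\mathbf x_n}^{\mathbf S_n}-(1-\rho(\mathbf x_n))F-\rho(\mathbf x_n)H\big\|\to0\quad\text{in probability}.$$

(c) *If $\|H_{\mathbf x_n}^{\mathbf S_n}-G_n\|\to0$ in probability for some nonrandom distribution functions $G_n$, then $\|\mathbf x_n\|_\infty\to0$.*

**Remark 1.4.** The nonrandom limits of the VESD are therefore exactly the mixtures of $F$ and $H$. All of them occur among the vectors $n^{-1/2}(\pm1,\dots,\pm1)^T$ used in [17].

When $y>1$, the matrix $\mathbf S_n$ has a large null space. Remark 1.5 of [19] raises the possibility that the limit of the VESD then depends on the unit vector. For light tails it does not [18]. In our setting, even its mass at zero does.

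This mass has a statistical meaning. Regard the rows of $\mathbf X$ as $n$ observations in $\mathbb R^N$, with sample mean $\bar{\mathbf X}$ and sample covariance $\hat{\boldsymbol\Sigma}$ (divisor $n-1$). Hotelling's statistic is $T^2=n\bar{\mathbf X}^T\hat{\boldsymbol\Sigma}^{-1}\bar{\mathbf X}$.

**Theorem 1.5.** *Under the assumptions of Theorem 1.1, let $y>1$. Define $u_0>0$ by $J_1(u_0)=1-1/y$, and put $\Lambda_0=\alpha y\omega^2u_0^2/(2C_\alpha^2)$. Then*
$$H(0)=1-\frac1y-\frac{\Lambda_0J_{(1+\alpha)/2}(u_0)^2}{1+\Lambda_0J_\alpha(u_0)}>0.\tag{1.4}$$
*Moreover, $H_{\mathbf e}^{\mathbf S_n}(0)\to H(0)$ and $T^2/n\to1/H(0)-1$ in probability.*

**Remark 1.6.** For centered Gaussian data, $T^2/n\to1/(y-1)$, and the limit above is strictly larger when $\theta\neq0$. So if $1<\alpha<2$ and $\beta\ne0$, Hotelling's test at any fixed level rejects the true hypothesis of zero mean with probability tending to one. Pan and Zhou in [16] proved a central limit theorem for $T^2$ under four moments, and Li, Pan and Zhou in [13] studied which entry laws allow the usual calibration. Theorem 1.5 identifies the limit in a regime where that calibration fails at first order. In dimension one, the effect of skewed stable tails goes back to [14].

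Our last theorem explains why asymmetry is the relevant property. It needs no tail assumption and no limit.

**Theorem 1.7.** *Fix $n\ge2$ and $N\ge1$, and let $X_{11}$ have any distribution on $\mathbb R$. For every unit vector $\mathbf x$,*
$$\mathrm EH_{\mathbf x}^{\mathbf S_n}-\mathrm EF^{\mathbf S_n}=\frac{n\rho(\mathbf x)-1}{n-1}\big(\mathrm EH_{\mathbf e}^{\mathbf S_n}-\mathrm EF^{\mathbf S_n}\big).\tag{1.5}$$
*If $X_{11}$ is symmetric, both sides vanish. Otherwise, for every $\lambda>0$,*
$$\int\frac{d\,\mathrm EH_{\mathbf e}^{\mathbf S_n}(t)}{\lambda+t}<\int\frac{d\,\mathrm EF^{\mathbf S_n}(t)}{\lambda+t}.$$

**Remark 1.8.** From [3, 4, 10] we take two ideas: discarding the off-diagonal part of a quadratic form, and closing the equation for the diagonal of the resolvent with its moment of order $\alpha/2$. Here we must also follow the row sums of the resolvent, which are sensitive to rank-one perturbations, so we can neither truncate nor recenter the matrix. The main observation is that the equation for the row sums also closes, through one mixed moment of order $(\alpha-1)/2$. We do not obtain a rate of convergence.

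Below, $C$ and $c$ are positive constants independent of $N$, and
$$p=\alpha/2,\qquad q=(\alpha-1)/2,\qquad \kappa=\theta\,\Gamma(1-q)=\omega\,\Gamma(1+q).$$

Section 2 collects the tools. Section 3 proves Theorem 1.1, up to two facts about atoms that are established in Sections 4 and 5. Section 5 also proves Theorem 1.5, and Section 6 proves Theorems 1.3 and 1.7. Appendix A contains two auxiliary lemmas, and Appendix B states the known results that we use.

## 2. Main tools

### 2.1. Resolvent identities

Fix $\lambda\in\mathbb C\setminus(-\infty,0]$, and let $\mathbf A=\mathbf X/a_N$. Define
$$\tilde{\mathbf R}=(\lambda\mathbf I+\mathbf A^T\mathbf A)^{-1},\qquad \mathbf R=\lambda(\lambda\mathbf I+\mathbf S_n)^{-1}=\mathbf I-\mathbf A\tilde{\mathbf R}\mathbf A^T,$$
$$\mathbf h=\mathbf R\mathbf 1,\qquad \tilde{\mathbf h}=\tilde{\mathbf R}\mathbf A^T\mathbf 1=\lambda^{-1}\mathbf A^T\mathbf h,\qquad g_i=R_{ii},\qquad \tilde g_j=\tilde R_{jj}.$$
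Then
$$\int\frac{\lambda}{\lambda+t}\,dF^{\mathbf S_n}(t)=\frac1n\sum_ig_i,\qquad \int\frac{\lambda}{\lambda+t}\,dH^{\mathbf S_n}_{\mathbf e}(t)=\frac1n\sum_ih_i.\tag{2.1}$$
The spectral norms of $\mathbf R$, $\tilde{\mathbf R}$ and $\mathbf A\tilde{\mathbf R}$ are bounded in terms of $\lambda$ alone. Hence $\|\mathbf h\|^2+\|\tilde{\mathbf h}\|^2\le Cn$.

Let $\mathbf r^T$ be the first row of $\mathbf A$ and $\mathbf c$ its first column. A prime marks a quantity computed without the first row, and a double prime marks one computed without the first column. The Sherman–Morrison and Schur formulas give
$$(h_1,g_1)=\frac{(1-\mathbf r^T\tilde{\mathbf h}',\ 1)}{1+\mathbf r^T\tilde{\mathbf R}'\mathbf r},\qquad (\tilde h_1,\tilde g_1)=\frac{(\mathbf c^T\mathbf h'',\ 1)}{\lambda+\mathbf c^T\mathbf R''\mathbf c},\tag{2.2}$$
and
$$\begin{aligned}\tilde{\mathbf h}&=\tilde{\mathbf h}'+h_1\tilde{\mathbf R}'\mathbf r,&\qquad (h_i)_{i\ge2}&=\mathbf h'-h_1\mathbf A'\tilde{\mathbf R}'\mathbf r,\\ \mathbf h&=\mathbf h''-\tilde h_1\mathbf R''\mathbf c,& (\tilde h_j)_{j\ge2}&=\tilde{\mathbf h}''-\tilde h_1\tilde{\mathbf R}''(\mathbf A'')^T\mathbf c.\end{aligned}\tag{2.3}$$

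Let $\mathcal K_L$ be the set of laws of pairs $(h,g)\in\mathbb C^2$ with $\mathrm E|h|^2\le L$ and $\mathrm P(|g|>t)\le L/t$ for all $t>0$. It is compact in the bounded Lipschitz metric, and $\mathrm Eh$ is a continuous function on it. For a suitable $L=L(\lambda)$, it contains
$$\mu_n=\frac1n\sum_i\delta_{(h_i,g_i)},\qquad \tilde\mu_n=\frac1N\sum_j\delta_{(\tilde h_j,\tilde g_j)},$$
and their primed and double-primed versions.

**Lemma 2.1.** *Deleting the first row or the first column changes $\mu_n$ and $\tilde\mu_n$ by $o_P(1)$ in the bounded Lipschitz metric.*

**Proof.** By exchangeability, $\mathrm E|h_1|^2+\mathrm E|\tilde h_1|^2\le C$. By (2.4) below, $\|\mathbf r\|$ and $\|\mathbf c\|$ are $O_P(1)$. So each correction in (2.3) has Euclidean norm $O_P(1)$. On their common indices, $\mathbf R$ and $\tilde{\mathbf R}$ differ from their primed or double-primed versions by matrices of rank at most one and bounded norm. Their diagonals therefore change by $O(1)$ in $\ell^1$ norm. ∎

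### 2.2. The stable limit of one row

Put $\xi=X_{11}/a_N$ and $\nu(dw)=\frac\alpha2(1+\beta\operatorname{sgn}w)|w|^{-1-\alpha}dw$. By (1.1) and Lemma B.1, for every $r>0$ and $\gamma>\alpha$,
$$\begin{gathered}N\,\mathrm P(\xi\in\cdot)\to\nu\quad\text{weakly on }\{|w|>r\},\\ N\,\mathrm E\xi\,\mathrm I(|\xi|\le r)\to\theta r^{1-\alpha},\qquad N\,\mathrm E|\xi|^\gamma\mathrm I(|\xi|\le r)\to\frac{\alpha r^{\gamma-\alpha}}{\gamma-\alpha}.\end{gathered}\tag{2.4}$$
For $s\in\mathbb R$ and $\Re t\ge0$, let $\psi_N(s,t)=N(\mathrm Ee^{is\xi-t\xi^2}-1)$. By (2.4), $\psi_N$ converges locally uniformly to
$$\psi(s,t)=is\theta+\int\big(e^{isw-tw^2}-1-isw\,\mathrm I(|w|\le1)\big)\,\nu(dw).$$
Fix $\gamma\in(\max(1,\alpha),2)$. Since $|e^{isw-tw^2}-1-isw|\le2(|s|^\gamma+|t|^{\gamma/2})|w|^\gamma$, we have
$$|\psi_N(s,t)|+|\psi(s,t)|\le C(1+|s|^\gamma+|t|^{\gamma/2}).\tag{2.5}$$

Direct integration gives $\psi(0,t)=-\Gamma(1-p)t^p$. For real $t>0$, we also have
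$$\psi(s,t)=\psi(0,t)+is\kappa t^q+\int(e^{isw}-1-isw)e^{-tw^2}\nu(dw).\tag{2.6}$$
Indeed, (2.4) implies
$$\theta+\int w\,[\mathrm I(|w|\le r)-\mathrm I(|w|\le1)]\,\nu(dw)=\theta r^{1-\alpha}.$$
Integrating against $2tre^{-tr^2}dr$ gives $\theta+\int w[e^{-tw^2}-\mathrm I(|w|\le1)]\,\nu(dw)=\kappa t^q$, which is (2.6).

For $\tau>0$ and $\mu\in\mathcal K_L$, let $\Pi_\tau(\mu)$ be the law of $(U,V)\in\mathbb C^2$ with
$$\mathrm Ee^{i\Re(sU+tV)}=\exp\Big\{\tau\int\psi\big(\Re(sh),-i\Re(tg)\big)\,d\mu(h,g)\Big\},\qquad s,t\in\mathbb C.\tag{2.7}$$
This law exists. By (2.5) and Lévy's continuity theorem, it is the limit law of $\sum_{j\le\tau N}(\xi_jh_j,\xi_j^2g_j)$, for independent copies $\xi_j$ of $\xi$ and independent samples $(h_j,g_j)$ from $\mu$. If $\mu$ is carried by $\mathbb R\times[0,\infty)$, the same limit gives
$$\mathrm Ee^{isU-tV}=\exp\Big\{\tau\int\psi(sh,tg)\,d\mu\Big\},\qquad s\in\mathbb R,\ t\ge0.\tag{2.8}$$
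The map $\Pi_\tau$ is continuous on $\mathcal K_L$, because $|h|^\gamma+|g|^{\gamma/2}$ is uniformly integrable there.

By (2.7), $\Re V$ has the law of $c_+\zeta_1-c_-\zeta_2$. Here $\zeta_1,\zeta_2$ are independent copies of the positive stable variable in Lemma B.2, and $c_\pm^p=\tau\Gamma(1-p)\int(\Re g)_\pm^p\,d\mu$. Unless $\Re V=0$, its characteristic function for $s>0$ is $\varphi(s)=e^{-bs^p}$, with $\Re b\ge|b|\cos(\pi p/2)>0$. Its density $f$ then satisfies
$$|x|f(x)\le\frac1{2\pi}\int|\varphi'(s)|\,ds\le\frac1{\pi\cos(\pi p/2)}.\tag{2.9}$$
The same applies to $\Im V$. In particular, $\mathrm P(V=z)=0$ for every $z\ne0$.

**Lemma 2.2.** *Let $m/N\to\tau>0$. Let $\mathbf k\in\mathbb C^m$ and $\mathbf D=\mathbf D^T\in\mathbb C^{m\times m}$ be nonrandom, with $\|\mathbf k\|^2\le Cm$, $\|\mathbf D\|\le C$ and $m^{-1}\sum_j\delta_{(k_j,D_{jj})}\to\mu$. If $\mathbf b$ consists of $m$ independent copies of $\xi$, then $(\mathbf b^T\mathbf k,\mathbf b^T\mathbf D\mathbf b)$ converges in law to $\Pi_\tau(\mu)$.*

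**Proof.** Let $\mathbf O$ be the off-diagonal part of $\mathbf D$. Replace the entries of $\mathbf b$ exceeding $r$ in modulus by zero. This changes $\mathbf b$ with probability at most $\tau r^{-\alpha}+o(1)$. The new vector is the sum of a nonrandom vector of norm $O(N^{-1/2})$ and a vector $\mathbf b_0$ of independent centered entries with variance $O(1/N)$. We have $\mathrm E\|\mathbf b_0\|^2=O(1)$ and
$$\mathrm E|\mathbf b_0^T\mathbf O\mathbf b_0|^2\le CN^{-2}\operatorname{tr}\mathbf O\mathbf O^*=O(1/N).$$
As $r$ is arbitrary, $\mathbf b^T\mathbf O\mathbf b\to0$ in probability.

The characteristic function of $\sum_j(b_jk_j,b_j^2D_{jj})$ is $\prod_j(1+z_j)$, where
$$z_j=N^{-1}\psi_N\big(\Re(sk_j),-i\Re(tD_{jj})\big).$$
By (2.5), $\max_j|z_j|=O(N^{\gamma/2-1})$ and $\sum_j|z_j|=O(1)$. Local uniform convergence and uniform integrability show that $\sum_jz_j$ tends to the exponent in (2.7). ∎

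## 3. Proof of Theorem 1.1

We first derive equations for the limit points of $(\mu_n,\tilde\mu_n)$. These limit points may a priori be random.

**Lemma 3.1.** *Fix $\lambda\in\mathbb C\setminus(-\infty,0]$, and let $(\mu,\tilde\mu)$ be a subsequential limit in law of $(\mu_n,\tilde\mu_n)$. Almost every realization satisfies*
$$\mu=\operatorname{Law}\frac{(1-U,\ 1)}{1+V},\qquad \tilde\mu=\operatorname{Law}\frac{(\tilde U,\ 1)}{\lambda+\tilde V},\tag{3.1}$$
*where $(U,V)\sim\Pi_1(\tilde\mu)$ and $(\tilde U,\tilde V)\sim\Pi_y(\mu)$.*

**Proof.** Fix a bounded continuous function $f$ on $\mathbb C^2$. Let $\Psi(\tilde\mu)$ be its integral against the right side of the first equation. Since $\mathrm P(V=-1)=0$, the function $\Psi$ is continuous on $\mathcal K_L$, and hence uniformly continuous.

The variable $Z=\int f\,d\mu_n-\Psi(\tilde\mu_n)$ is bounded and invariant under permutations of the rows. By exchangeability and Lemma 2.1,
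$$\mathrm EZ^2=\mathrm E\big[(f(h_1,g_1)-\Psi(\tilde\mu_n))Z\big]=\mathrm E\big[(f(h_1,g_1)-\Psi(\tilde\mu_n'))Z'\big]+o(1).$$
Here $Z'$ depends only on $\mathbf A'$. Moreover,
$$\mathrm E[f(h_1,g_1)\mid\mathbf A']-\Psi(\tilde\mu_n')\to0$$
uniformly in $\mathbf A'$. Indeed, any sequence of values of $\mathbf A'$ has a subsequence along which $\tilde\mu'_n$ converges, and there (2.2) and Lemma 2.2 apply.

Thus $\mathrm EZ^2\to0$. Letting $f$ run through a countable determining family gives the first equation. The same argument with the first column gives the second. ∎

For real $\lambda$, the next lemma reduces the computation of $\int h\,d\mu$ to a linear system.

**Lemma 3.2.** *Let $(h,g)\sim\mu\in\mathcal K_L$, with $h$ real and $g$ positive and bounded. Let $(U,V)\sim\Pi_\tau(\mu)$, and suppose that $\mathrm E[U^2/(1+V)^2]<\infty$. Put $w=\tau\Gamma(1-p)\mathrm Eg^p$. Then $\mathrm E|h|g^q<\infty$, and for $\ell>0$,*
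$$\mathrm E(\ell+V)^{-r}=\frac{I_r(\ell,w)}{\Gamma(r)}\qquad(r>0),$$
$$\mathrm E\,U(\ell+V)^{-r}=\tau\kappa\,\mathrm E(hg^q)\,\frac{I_{r+q}(\ell,w)}{\Gamma(r)}\qquad(r=1,\ 1+q).$$

**Proof.** By (2.8), $\mathrm Ee^{-tV}=e^{-wt^p}$. The first formula follows from
$$(\ell+V)^{-r}=\frac1{\Gamma(r)}\int_0^\infty t^{r-1}e^{-\ell t}e^{-tV}dt.\tag{3.2}$$

For $t>0$, let $\mathrm E_t$ denote expectation under the probability measure with density $e^{-tV+wt^p}$. The hypothesis gives $\mathrm E_tU^2<\infty$, so $-\log|\mathrm E_te^{isU}|=O(s^2)$ as $s\to0$. By (2.6) and (2.8),
$$-\log|\mathrm E_te^{isU}|=\tau\,\mathrm E\int(1-\cos(shx))\,e^{-tgx^2}\nu(dx).$$
Dividing by $s^2$ and applying Fatou's lemma, we get
$$\mathrm E\int h^2x^2e^{-tgx^2}\nu(dx)=p\Gamma(1-p)\,t^{p-1}\,\mathrm Eh^2g^{p-1}<\infty.$$
Since $2q>p-1$ and $g$ is bounded, $hg^q$ is square integrable.

We may now integrate the terms of (2.6) separately in (2.8). Under $\mathrm E_t$, the variable $U$ has mean $\tau\kappa t^q\mathrm E(hg^q)$ and variance a constant times $t^{p-1}$. Hence
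$$\mathrm EUe^{-tV}=\tau\kappa\,\mathrm E(hg^q)\,t^qe^{-wt^p},\qquad \mathrm E|U|e^{-tV}\le C\big(t^q+t^{(p-1)/2}\big).$$
For $r\in\{1,1+q\}$, both $r+q$ and $r+(p-1)/2$ are positive. So Fubini's theorem applies to (3.2) multiplied by $U$, and gives the second formula. ∎

Fix $\lambda>0$ and a realization of a limit point that satisfies (3.1). Let $(h,g)\sim\mu$ and $(\tilde h,\tilde g)\sim\tilde\mu$. These variables are real, with $0\le g\le1$ and $0\le\tilde g\le1/\lambda$. By (3.1), $g$ and $\tilde g$ are nonzero. Since $h$ and $\tilde h$ are square integrable, Lemma 3.2 applies to both $(U,V)$ and $(\tilde U,\tilde V)$.

Its first formula, with $r=p$, shows that $u=\Gamma(1-p)\mathrm E\tilde g^p$ and $v=y\Gamma(1-p)\mathrm Eg^p$ solve (1.2). To check uniqueness, use the identity $\ell I_1(\ell,w)+pwI_p(\ell,w)=1$. It shows that every solution satisfies
$$y\,(1-J_1(u))=\frac{puv}{C_\alpha}=1-\lambda I_1(\lambda,v).\tag{3.3}$$
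Among solutions, (3.3) makes $v$ strictly increasing in $u$, while (1.2) makes it strictly decreasing. So the solution is unique.

Now put $m_1=\mathrm Ehg^q$ and $m_2=\mathrm E\tilde h\tilde g^q$. By (3.1) and Lemma 3.2,
$$\begin{aligned}\mathrm Eh&=J_1(u)-\kappa m_2J_{1+q}(u),\\ \Gamma(1+q)\,m_1&=J_{1+q}(u)-\kappa m_2J_\alpha(u),\\ \Gamma(1+q)\,m_2&=y\kappa m_1I_\alpha(\lambda,v).\end{aligned}$$
The last two equations give
$$\kappa m_2=\frac{\Lambda J_{1+q}(u)}{1+\Lambda J_\alpha(u)}.$$
Thus $\mathrm Eh$ equals the right side of (1.3), which we call $M(\lambda)$. This value is the same for all limit points. Therefore, in probability,
$$\frac1n\sum_ih_i\to M(\lambda),\qquad \frac1n\sum_ig_i\to J_1(u),\qquad \frac1n\sum_ig_i^2\to J_2(u).\tag{3.4}$$

As $\lambda\to\infty$, we have $u=O(\lambda^{-p})$ and $\Lambda=O(\lambda^{-\alpha})$, so $M(\lambda)\to1$. Every subsequence has a further subsequence along which (3.4) holds almost surely for all rational $\lambda>0$. By (2.1), Helly's theorem and uniqueness of the Stieltjes transform, $H^{\mathbf S_n}_{\mathbf e}$ converges weakly in probability to a distribution function $H$ satisfying (1.3). Likewise $F^{\mathbf S_n}\to F$, which recovers the limit of [3].

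Section 4 shows that $H$ is continuous on $(0,\infty)$, and Section 5 shows that $H_{\mathbf e}^{\mathbf S_n}(0)\to H(0)$ in probability. Both rely only on what has been proved so far. Together they give convergence at every $t\ge0$, and monotonicity makes this convergence uniform. ∎

## 4. Continuity of $H$ on $(0,\infty)$

Suppose that $H$ has an atom of mass $m_0>0$ at $t_0>0$. We first use it to construct a nonzero real solution of the homogeneous form of (3.1). We then show that such a solution cannot be square integrable.

**Step 1: construction.** Let $\lambda=-t_0+i\epsilon$, with $0<\epsilon\le1$, and let $\phi_\epsilon(t)=i\epsilon/(t+\lambda)$. On $[0,\infty)$ we have $|\phi_\epsilon|\le1$ and $t|\phi_\epsilon(t)|^2\le t_0+1$. Also $\phi_\epsilon(t)\to\mathrm I(t=t_0)$ as $\epsilon\to0$.

Multiply $\mathbf h$ and $\tilde{\mathbf h}$ by $i\epsilon/\lambda$. They become $\phi_\epsilon(\mathbf S_n)\mathbf 1$ and $\lambda^{-1}\mathbf A^T\phi_\epsilon(\mathbf S_n)\mathbf 1$. Now let $n\to\infty$ along a subsequence, and choose a realization in Lemma 3.1. We obtain laws of pairs $(h,g)$ and $(\tilde h,\tilde g)$ that satisfy (3.1) with $1-U$ replaced by $i\epsilon/\lambda-U$.

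By the weak convergence of $H^{\mathbf S_n}_{\mathbf e}$ and lower semicontinuity of second moments, the realization can be chosen so that
$$\mathrm Eh=\int\phi_\epsilon\,dH,\qquad \mathrm E|h|^2+\mathrm E|\tilde h|^2\le C,$$
$$\mathrm E(\Im h)^2\le\int(\Im\phi_\epsilon)^2dH,\qquad \mathrm E(\Im\tilde h)^2\le y\int t\,\big(\Im(\phi_\epsilon/\lambda)\big)^2dH .$$
Here $C$ does not depend on $\epsilon$, and the last two integrals tend to zero with $\epsilon$. By (2.9), also uniformly in $\epsilon$,
$$\mathrm P(|g|>t)+\mathrm P(|\tilde g|>t)\le \mathrm P(|1+\Re V|<1/t)+\mathrm P(|\Re\tilde V-t_0|<1/t)\le C/t.$$
(Related bounds on diagonal resolvent entries are used in [9].)

All these laws therefore lie in one set $\mathcal K_L$. Letting $\epsilon\to0$ along a subsequence gives limit laws $\mu,\tilde\mu$ with
$$(h,g)\overset d=\frac{(-U,\ 1)}{1+V},\qquad(\tilde h,\tilde g)\overset d=\frac{(\tilde U,\ 1)}{\tilde V-t_0},\tag{4.1}$$
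where $(U,V)\sim\Pi_1(\tilde\mu)$ and $(\tilde U,\tilde V)\sim\Pi_y(\mu)$. The variables $h$ and $\tilde h$ are now real and square integrable, and $\mathrm Eh=m_0$.

**Step 2: $g$ and $\tilde g$ are real.** The variable $\tilde U$ is real, and (2.7) gives
$$|\mathrm Ee^{is\tilde U}|=\exp(-c|s|^\alpha\,\mathrm E|h|^\alpha).$$
Since $\mathrm Eh\ne0$, the variable $\tilde U$ has a density, so $\tilde U\neq0$ almost surely. As $\tilde h$ is real, (4.1) forces $\tilde V$ to be real. It also shows that $\tilde h\ne0$ almost surely. The same argument then shows that $V$ is real. Hence $g$ and $\tilde g$ are real and nonzero.

We also have $\mathrm P(\tilde g<0)>0$. Otherwise $V\ge0$, so $g>0$ and $\tilde V$ is a positive stable variable. Lemma B.2 would then give $\mathrm P(\tilde V<t_0)>0$, that is, $\mathrm P(\tilde g<0)>0$ after all.

Consequently $V\overset d=c_+\zeta_1-c_-\zeta_2$ with $c_->0$. By Lemma B.2, its density is continuous and positive at $-1$. Thus, for small $\delta>0$,
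$$\mathrm P(|1+V|<\delta)\ge c\delta.\tag{4.2}$$

**Step 3: contradiction.** For real $s$ and $t$,
$$-\log|\mathrm Ee^{i(sU+tV)}|=\mathrm E\int\big(1-\cos(s\tilde hw+t\tilde gw^2)\big)\,\nu(dw).$$
This function is continuous and is positive away from the origin. It is multiplied by $r^\alpha$ when $(s,t)$ is replaced by $(rs,r^2t)$, for $r>0$. It is therefore at least $c(|s|+|t|^{1/2})^\alpha$, and so $(U,V)$ has a bounded density on $\mathbb R^2$.

It follows that $\mathrm P(|U|\le\eta,\ |1+V|<\delta)\le C\eta\delta$. For a small fixed $\eta>0$, (4.1) and (4.2) give
$$\mathrm P(|h|>\eta/\delta)\ge c\delta/2$$
for all small $\delta$. This contradicts $\mathrm Eh^2<\infty$. ∎

## 5. The mass at zero and proof of Theorem 1.5

### 5.1. The value of $H(0)$

We have $H(0)=\lim_{\lambda\downarrow0}M(\lambda)$. Suppose that $u$ stays bounded along a sequence $\lambda\downarrow0$. Then $v$ is bounded below by (1.2), so $\lambda I_1(\lambda,v)\to0$. By (3.3),
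$$y(1-J_1(u))\to1,\qquad puv\to C_\alpha.\tag{5.1}$$

If $y\le1$, the first limit is impossible for bounded $u$. So $u\to\infty$ and $H(0)=0$. Weak convergence then gives $H_{\mathbf e}^{\mathbf S_n}(0)\to0$ in probability.

If $y>1$, then (3.3) gives $u\le u_0$. By (5.1), $u\to u_0$ and $v\to v_0=C_\alpha/(pu_0)$. Since $I_\alpha(0,v_0)=1/(pv_0^2)$, we get $\Lambda\to\Lambda_0$, which proves the equality in (1.4). Positivity follows from the Cauchy–Schwarz inequality $J_{(1+\alpha)/2}^2\le J_1J_\alpha$. Note that (1.4) is continuous in $y>1$.

### 5.2. Convergence of the mass at zero

Let $y>1$. We must exclude mass on small positive eigenvalues. Extend $\mathbf X$ by further i.i.d. columns, and let $\Phi(m)$ be the squared distance from $\mathbf 1$ to the span of the first $m$ columns. Then $\Phi$ is nonincreasing, $0\le\Phi\le n$, and $\Phi(N)=nH_{\mathbf e}^{\mathbf S_n}(0)$.

**Lemma 5.1.** *Let $y>1$. With probability tending to one, $\mathbf A$ has rank $N$. If $\Delta=\Phi(N-1)-\Phi(N)$ has bounded expectation, then*
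$$\int_{(0,\infty)}t^{-1}\,dH^{\mathbf S_n}_{\mathbf e}(t)=O_P(1).\tag{5.2}$$

**Proof.** In this proof, let $\mathbf c$ be the last column of $\mathbf A$, and let $\mathbf Q$ be the projection onto the orthogonal complement of the other columns. Put $\mathbf z=\mathbf Q\mathbf 1$ and $D=\|\mathbf Q\mathbf c\|^{-2}\in(0,\infty]$. Then
$$(\mathbf c^T\mathbf z)^2=\Delta\|\mathbf Q\mathbf c\|^2 .$$
When $\mathbf A$ has rank $N$, the integral in (5.2) equals $n^{-1}\|(\mathbf A^T\mathbf A)^{-1}\mathbf A^T\mathbf 1\|^2$, and the last coordinate of this least squares vector is $D\,\mathbf c^T\mathbf z$. Since the columns are exchangeable, it suffices to prove
$$\mathrm P(D\ge N)=o(1/N),\qquad \mathrm E\,D^2(\mathbf c^T\mathbf z)^2\,\mathrm I(D<N)\le C(1+\mathrm E\Delta).\tag{5.3}$$

Choose $\delta>0$ with $\operatorname{tr}\mathbf Q\ge n-N\ge6\delta n$ for large $N$. Let $\mathbf c_0=(c_i\mathrm I(|c_i|>1))_i$, and let $\mathcal G$ be generated by $\mathbf c_0$ and the other columns. The number of nonzero entries of $\mathbf c_0$ is binomial with bounded mean, so it exceeds $\delta n$ with probability at most $Ce^{-\delta n}$. This event is negligible in (5.3), because the integrand there is at most $Nn$. We work on its complement.

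Split $\{i:|c_i|\le1\}$, in a $\mathcal G$-measurable way, into sets $K_1$ and $K_2$ with $\sum_{i\in K_l}Q_{ii}\ge2\delta n$. Write $\mathbf c=\mathbf c_0+\mathbf c_1+\mathbf c_2$ accordingly. Given $\mathcal G$, the entries on $K_1\cup K_2$ are i.i.d., with the law of $\xi$ conditioned on $|\xi|\le1$. Their first two moments are $O(1/N)$ by (2.4). As $\|\mathbf z\|^2\le n$,
$$\mathrm E_{\mathcal G}(\mathbf c_l^T\mathbf z)^2\le C\quad(l=1,2),\qquad \mathrm E_{\mathcal G}\,e^{\|\mathbf c_1+\mathbf c_2\|^2}\le(1+C/N)^n\le C.\tag{5.4}$$

Lemma A.1, applied to $\mathbf c_{3-l}$, gives
$$\mathrm P(D\ge t\mid\mathcal G,\mathbf c_l)\le Ce^{-ct^{\alpha/4}},\qquad 1\le t\le N,\quad l=1,2.$$
This proves the first part of (5.3). It also bounds every conditional moment of $\hat D=\min(D,N)$. With (5.4), we obtain
$$\mathrm E_{\mathcal G}\hat D^2(\mathbf c_l^T\mathbf z)^2\le C,\qquad l=1,2.\tag{5.5}$$

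It remains to treat $\mathbf c_0$. Put $B=1+\|\mathbf Q\mathbf c_0\|^2$. Since $\hat D\|\mathbf Q\mathbf c\|^2\le1$,
$$\hat DB\le2+\hat D\,(1+2\|\mathbf c_1+\mathbf c_2\|^2).$$
Hence $\mathrm E_{\mathcal G}\hat D^2\le C/B^2\le C/B$.

By (5.4), with conditional probability at least $1/2$, both $\|\mathbf c_1+\mathbf c_2\|$ and $|(\mathbf c_1+\mathbf c_2)^T\mathbf z|$ are at most $C$. On that event,
$$(\mathbf c_0^T\mathbf z)^2\le2\Delta\|\mathbf Q\mathbf c\|^2+C\le CB(1+\Delta).$$
Both $\mathbf c_0^T\mathbf z$ and $B$ are $\mathcal G$-measurable, so $(\mathbf c_0^T\mathbf z)^2\le CB(1+\mathrm E_{\mathcal G}\Delta)$. Therefore
$$\mathrm E_{\mathcal G}\hat D^2(\mathbf c_0^T\mathbf z)^2\le C(1+\mathrm E_{\mathcal G}\Delta).$$
Together with (5.5), this proves (5.3). ∎

Under (5.2), the mass of $H_{\mathbf e}^{\mathbf S_n}$ on $(0,\eta]$ is at most $\eta\,O_P(1)$. Weak convergence then gives $H_{\mathbf e}^{\mathbf S_n}(0)\to H(0)$.

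We remove the hypothesis on $\Delta$ by averaging over the number of columns, a standard device in cavity arguments. Fix $0<\epsilon<y-1$. The decrements of $\mathrm E\Phi$ sum to at most $n$. So some $m\in(N,(1+\epsilon)N]$ satisfies
$$\mathrm E[\Phi(m-1)-\Phi(m)]\le C/\epsilon .$$
Every subsequence has a further subsequence along which $n/m\to y'\in[y/(1+\epsilon),y]$. Applying Section 3 and Lemma 5.1 to the $n\times m$ matrix gives
$$H_{\mathbf e}^{\mathbf S_n}(0)\ge\Phi(m)/n\to H_{\alpha,y',\theta}(0)\quad\text{in probability}.$$
Since (1.4) is continuous in $y$ and $\epsilon$ is arbitrary, $H_{\mathbf e}^{\mathbf S_n}(0)\ge H(0)-o_P(1)$. Weak convergence gives the matching upper bound.

Finally, with probability tending to one, $\mathbf X$ has rank $N$ and $H_{\mathbf e}^{\mathbf S_n}(0)>0$, so $\hat{\boldsymbol\Sigma}$ is invertible. From $\mathbf X^T\mathbf X=(n-1)\hat{\boldsymbol\Sigma}+n\bar{\mathbf X}\bar{\mathbf X}^T$ we get
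$$H_{\mathbf e}^{\mathbf S_n}(0)=1-n\bar{\mathbf X}^T(\mathbf X^T\mathbf X)^{-1}\bar{\mathbf X}=\Big(1+\frac{T^2}{n-1}\Big)^{-1}.$$
This proves Theorem 1.5. ∎

## 6. Proofs of Theorems 1.3 and 1.7

**Proof of Theorem 1.7.** Let $\mathbf P_t$ be the spectral projection of $\mathbf S_n$ on $[0,t]$. By exchangeability of the rows,
$$\mathrm E\mathbf P_t=\mathrm EF^{\mathbf S_n}(t)\,\mathbf I+b(t)(\mathbf 1\mathbf 1^T-\mathbf I)$$
for some number $b(t)$. This gives (1.5). If $X_{11}$ is symmetric, changing the sign of the first row shows that $b(t)=0$.

For the inequality, we must show that $\mathrm ER_{12}<0$ when $\lambda>0$ and $X_{11}$ is not symmetric. Let $\mathbf r_i^T$ be the rows of $\mathbf A$, and condition on those with $i\ge3$. For $l=1,2$, set
$$\mathbf b_l=\Big(\lambda\mathbf I+\sum_{i\ge3}\mathbf r_i\mathbf r_i^T\Big)^{-1/2}\mathbf r_l,\qquad w_l=(1+\|\mathbf b_l\|^2)^{-1/2},\qquad \mathbf z_l=w_l\mathbf b_l .$$
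By Schur's formula, the upper left $2\times2$ block of $\mathbf R$ is the inverse of $(\delta_{kl}+\mathbf b_k^T\mathbf b_l)_{k,l\le2}$. Thus
$$R_{12}=-\frac{w_1w_2\,\mathbf z_1^T\mathbf z_2}{1-(\mathbf z_1^T\mathbf z_2)^2}=-\sum_{k\text{ odd}}w_1w_2(\mathbf z_1^T\mathbf z_2)^k.$$
The terms have a common sign and $|R_{12}|\le1$, so we may integrate term by term. Writing $\mathrm E_*$ for the conditional expectation, we obtain
$$\mathrm E_*R_{12}=-\sum_{k\text{ odd}}\big\|\mathrm E_*\,w_1\mathbf z_1^{\otimes k}\big\|^2\le0 .$$
(For $N=1$, this sign property is familiar from self-normalized sums; see [11].)

Suppose that equality holds. Then the measure $\mathrm E_*[w_1\mathrm I(\mathbf z_1\in\cdot)]$ on the unit ball has vanishing odd moments, and so is symmetric. The weight $w_1=(1-\|\mathbf z_1\|^2)^{1/2}$ is positive and even, and $\mathbf r_1\mapsto\mathbf z_1$ is an odd injection. Hence $\mathbf r_1$ is symmetric, contrary to assumption. ∎

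**Proof of Theorem 1.3.** We have $F=H_{\alpha,y,0}$. So Sections 4 and 5.1, applied to symmetric entries, show that $F$ is continuous on $(0,\infty)$ and that $F(0)=(1-1/y)_+$, as is also known from [3]. Since $F^{\mathbf S_n}(0)\ge(1-N/n)_+$, weak convergence gives $\|F^{\mathbf S_n}-F\|\to0$ in probability. Part (a) now follows from Theorem 1.1, bounded convergence and (1.5).

For (b), apply Lemma A.2 to $\mathbf P_t$. Since $1/n\le\sum_i|x_i|^4\le\|\mathbf x\|_\infty^2$, for every $t\ge0$ we get
$$\mathrm E\big|H_{\mathbf x}^{\mathbf S_n}(t)-(1-\rho(\mathbf x))F^{\mathbf S_n}(t)-\rho(\mathbf x)H_{\mathbf e}^{\mathbf S_n}(t)\big|^2\le C\|\mathbf x\|_\infty^2 .$$
This gives convergence at each $t\ge0$. Monotonicity and the continuity of $F$ and $H$ on $[0,\infty)$ make it uniform.

For (c), take $\lambda=1$. The hypothesis implies that the variance of
$$\mathbf x_n^*\mathbf R\mathbf x_n=\int_0^\infty H^{\mathbf S_n}_{\mathbf x_n}(t)(1+t)^{-2}dt$$
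tends to zero. By Lemma A.2 and (3.4), this variance equals
$$\big(J_2(u)-J_1(u)^2\big)\sum_i|x_{n,i}|^4+o(1).$$
The first factor is the variance of $(1+V)^{-1}$ for a nondegenerate stable variable $V$, so it is positive. Hence $\|\mathbf x_n\|_\infty\to0$. ∎

## Appendix A

The first lemma is a small ball estimate, proved by the usual Gaussian smoothing of characteristic functions.

**Lemma A.1.** *Fix $\delta>0$. Let $\mathbf Q$ be a nonrandom orthogonal projection on $\mathbb R^n$, and let $K$ be a set of indices with $\sum_{i\in K}Q_{ii}\ge2\delta n$. Let $\mathbf b$ vanish outside $K$ and have i.i.d. entries on $K$, with the law of $\xi$ conditioned on $|\xi|\le1$. Then, for large $N$,*
$$\sup_{\mathbf w\in\mathbb R^n}\mathrm P\big(\|\mathbf Q(\mathbf b+\mathbf w)\|^2\le1/t\big)\le Ce^{-ct^{\alpha/4}},\qquad1\le t\le N,$$
*with constants independent of $\mathbf Q$ and $K$.*

**Proof.** Let $\varphi$ be the characteristic function of an entry $b$, and let $b'$ be an independent copy of $b$. By Lemma B.1, $a_N/\sqrt N\to\infty$. So, uniformly for $1\le s\le3\sqrt N$,
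$$\begin{aligned}1-|\varphi(s)|^2=\mathrm E[1-\cos s(b-b')]&\ge c\,\mathrm P\Big(\frac1{2s}<|b|\le\frac1s\Big)\mathrm P\Big(|b'|\le\frac1{4s}\Big)\\&\ge c\,\mathrm P(|X_{11}|>a_N/s)\ \ge\ cs^{\alpha/2}/N.\end{aligned}$$

Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^n$, and put
$$W=\sum_{i\in K}\big(1-|(\mathbf Q\mathbf g)_i-2|\big)_+ .$$
At least $\delta n$ indices in $K$ have $Q_{ii}\ge\delta$, so $\mathrm EW\ge cn$. Also, $W$ is a $\sqrt n$-Lipschitz function of $\mathbf g$. By Lemma B.3, outside an event of probability $e^{-cn}$, at least $cn$ indices $i\in K$ have $(\mathbf Q\mathbf g)_i\in[1,3]$. Therefore
$$\mathrm Ee^{-t\|\mathbf Q(\mathbf b+\mathbf w)\|^2/2}=\mathrm Ee^{i\sqrt t(\mathbf Q\mathbf g)^T(\mathbf b+\mathbf w)}\le\mathrm E\prod_{i\in K}\big|\varphi(\sqrt t\,(\mathbf Q\mathbf g)_i)\big|\le e^{-cn}+e^{-ct^{\alpha/4}}.$$
Markov's inequality finishes the proof. ∎

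**Lemma A.2.** *Let $n\ge4$. Let $\mathbf M$ be a random real symmetric matrix with $\mathbf 0\le\mathbf M\le\mathbf I$, whose law is invariant under simultaneous permutations of rows and columns. Put $\bar m=n^{-1}\operatorname{tr}\mathbf M$. For every unit vector $\mathbf x\in\mathbb C^n$,*
$$\mathbf x^*\mathbf M\mathbf x=(1-\rho(\mathbf x))\,\bar m+\rho(\mathbf x)\,\mathbf e^T\mathbf M\mathbf e+Y+Y_0,$$
*where $\mathrm EY_0^2\le C/n$ for an absolute constant $C$, $\mathrm EY=0$, and*
$$\mathrm EY^2=\Big(\sum_i|x_i|^4-\frac1n\Big)\frac1{n-1}\,\mathrm E\sum_i(M_{ii}-\bar m)^2 .$$

**Proof.** If $\mathbf w$ is an exchangeable real random vector, then $\mathrm E\mathbf w\mathbf w^T$ is a linear combination of $\mathbf I$ and $\mathbf e\mathbf e^T$. So, for real $\mathbf z\perp\mathbf e$,
$$\mathrm E(\mathbf z^T\mathbf w)^2=\frac{\|\mathbf z\|^2}{n-1}\,\mathrm E\|\mathbf w-(\mathbf e^T\mathbf w)\mathbf e\|^2.\tag{A.1}$$
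Take $Y=\sum_i(|x_i|^2-1/n)M_{ii}$. It has mean zero, and (A.1) gives its variance.

Let $\mathbf O$ be the off-diagonal part of $\mathbf M$, so that $\|\mathbf O\|\le1$. Then
$$Y_0=\mathbf x^*\mathbf O\mathbf x-\rho(\mathbf x)\,\mathbf e^T\mathbf O\mathbf e.$$
This expression is additive over the real and imaginary parts of $\mathbf x$, so we may assume that $\mathbf x$ is real with $\|\mathbf x\|\le1$. Write $\mathbf x=a\mathbf e+\mathbf z$ with $\mathbf z\perp\mathbf e$. Then $Y_0=2a\,\mathbf z^T\mathbf O\mathbf e+\mathbf z^T\mathbf O\mathbf z$.

By (A.1), the first term has second moment at most $4/(n-1)$. For the second term,
$$\mathrm E(\mathbf z^T\mathbf O\mathbf z)^2=2\sigma_2\,\mathrm EO_{12}^2+4\sigma_3\,\mathrm EO_{12}O_{13}+\sigma_4\,\mathrm EO_{12}O_{34},$$
where $\sigma_2,\sigma_3,\sigma_4$ are the sums of $z_i^2z_j^2$, $z_i^2z_jz_k$ and $z_iz_jz_kz_l$ over distinct indices. We have $0\le\sigma_2\le1$. Since $\sum_iz_i=0$, we also have $\sigma_3=2\sum_iz_i^4-\|\mathbf z\|^4$ and $\sigma_4=-3\sigma_3$. Each of the three expectations is at most $\mathrm EO_{12}^2\le1/(n-1)$ in modulus. ∎

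## Appendix B

We use the following classical facts.

**Lemma B.1** (Karamata's theorem and Potter's bounds; [6], Section 1.5). *Let $G(t)=\mathrm P(|X|>t)$ be regularly varying with index $-\alpha<0$.*

(a) *For $\gamma>\alpha$, $\mathrm E|X|^\gamma\mathrm I(|X|\le t)\sim\frac{\alpha}{\gamma-\alpha}t^\gamma G(t)$ as $t\to\infty$.*

(b) *There is $t_1$ such that $G(t/s)\ge\frac12s^{\alpha/2}G(t)$ whenever $s\ge1$ and $t/s\ge t_1$.*

(c) *If $NG(a_N)\to1$, then $a_N=N^{1/\alpha+o(1)}$.*

**Lemma B.2** ([20], Chapter 2). *For $0<p<1$, the nonnegative variable $\zeta$ with $\mathrm Ee^{-t\zeta}=e^{-t^p}$ has a bounded continuous density on $\mathbb R$, which is positive on $(0,\infty)$.*

**Lemma B.3** (Gaussian concentration; [12]). *If $\mathbf g$ is a standard Gaussian vector and $f$ is $L$-Lipschitz, then $\mathrm P(f(\mathbf g)\le\mathrm Ef(\mathbf g)-t)\le e^{-t^2/(2L^2)}$ for all $t>0$.*
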